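# Tight Approximation Thresholds for Personalized Exploration on Large Platforms without a Dominant Creator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cournot Content Creation Competition of Yao et al. (2024a), a platform picks a softmax exploration strength for each user, and creators respond by choosing how much to produce. The platform maximizes a weighted sum of user satisfaction and content volume at equilibrium. We determine how well this can be done in polynomial time when users are many and every creator has a vanishing share of the content under uniform recommendation. Unless P = NP, the best approximation ratio is an explicit constant $1/\Gamma\approx0.451$ for general convex costs, and $1/2$ for a common convex cost. For power costs with exponent $\rho>1$, when expensive linear-cost creators may also be present, it is the root of $\alpha+\alpha^\rho=1$. One rule attains all three ratios: recommend uniformly at random to some users and almost greedily to the rest. Even when some policy nearly maximizes satisfaction and volume at once, it is NP-hard to find a policy that escapes the trade-off between them.

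## 1 Introduction

Platforms for user-generated content pay their creators in traffic. A recommendation policy therefore determines both what users see today and how much content will exist tomorrow. Yao et al. (2024a) capture these two effects in the Cournot Content Creation Competition ($C^4$). For a single user, they show that sharper matching raises satisfaction and eventually lowers production. They then propose to balance the two by tuning an exploration strength for every user, and they give a gradient method for doing so.

That method performs well in simulations but has no approximation guarantee. There is reason to hope for a strong one. The equilibrium is unique, natural learning dynamics reach it, and the platform controls only one number per user. We ask how close to the optimum any efficient method can come.

Our contributions are threefold:

- **Algorithmically**, we analyze *split policies*, which use only the two extreme exploration strengths. In large markets without a dominant creator, they obtain about $45.1\%$ of the optimal welfare for arbitrary convex costs, and more for two natural cost classes.
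- **Complexity-wise**, our main result is that improving any of these three ratios by a constant is NP-hard.
- **Conceptually**, the trade-off between satisfaction and productivity can be purely computational. A market may admit a policy that is nearly ideal for both objectives, yet no efficient algorithm can always find one that does appreciably better than splitting, unless P = NP.

## 2 Related Work

The closest work is Yao et al. (2024a), whose model and objective we adopt. Softmax temperature has also been studied as a lever on creators' topics (Hron et al., 2023; Yao et al., 2024b) and on sellers' prices (Zhang, 2026). We know of no earlier approximation guarantee or hardness result for the $C^4$ design problem.

Hardness is known for other platform design problems. Huttenlocher et al. (2024) prove inapproximability for matching users and creators who may depart. Ohayon et al. (2026) prove it for allocating attention under spillovers. In those models the platform chooses the matching or the attention shares directly, and participation can jump. Here the platform chooses only temperatures, the game is strictly monotone, and the thresholds are constants. With one user, $C^4$ is a lottery contest, whose equilibrium is described by share functions (Cornes and Hartley, 2005).

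Our proofs borrow three ideas. The analysis of split policies compares a uniform price with individual payments, as in large-market budget-feasible procurement (Anari et al., 2014). The reduction starts from a conflict graph in the style of Feige et al. (1996). It imposes packing constraints indexed by cliques, as Chekuri and Khanna (2004) do for vector scheduling. The new step is to realize color choices through a scalar temperature, and packing constraints through creators' entry, while losing nothing in the approximation ratio.

## 3 The Competition and the Platform's Problem

An instance has the following components.

1. **Creators and users.** There are $n\ge2$ creators and $m$ users, with relevance scores $w_{ij}\in[0,1]$. Creator $i$ chooses an output $x_i\ge0$ at cost $c_i(x_i)$. Costs are strictly increasing, convex and continuously differentiable.

2. **Policy.** The platform chooses $\beta\in\mathbb R^m_{\ge0}$. Creator $i$ receives the following share of user $j$'s traffic:
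$$P_{ij}=\frac{x_ie^{\beta_jw_{ij}}}{Z_j},\qquad Z_j=\sum_l x_le^{\beta_jw_{lj}}.$$

3. **Equilibrium.** Creator $i$ maximizes $\sum_jP_{ij}-c_i(x_i)$. The game has a unique pure Nash equilibrium (PNE) (Yao et al., 2024a, Theorem 1; see also Appendix A.1). It is the nonzero profile satisfying, for every $i$,
$$\sum_j\frac{e^{\beta_jw_{ij}}}{Z_j}(1-P_{ij})\le c_i'(x_i),\quad\text{with equality if }x_i>0.\tag{1}$$

4. **Welfare.** At the PNE, satisfaction is $U=\sum_{i,j}w_{ij}P_{ij}$ and volume is $V=\sum_ix_i$. For a given $\lambda>0$, welfare is $W=U+\lambda V$. Let $\mathrm{OPT}=\sup_\beta W$.

In statements about running time, the data and the output policy are rational. Marginal costs are then piecewise linear, or powers with a fixed rational exponent.

Let $V_k$ be the equilibrium volume when the same creators compete for just $k$ users, all with $\beta_j=0$, and set $V_0=0$. Let $x^0$ be the PNE under $\beta=0$. The **concentration** of the instance is
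$$\delta=\max_i x_i^0/V_m.$$
It does not depend on the relevance scores, and it equals $1/n$ when all costs are the same.

**Definition 1.** Put
$$F_u(t)=\frac{1-u}{1-ut},\qquad \Gamma=\max_{0\le u<1}\Big(1+u+\int_0^1F_u(t)\,dt\Big)\approx2.216.$$
The maximizer $u\approx0.684$ solves $-\ln(1-u)=u+u^2$. We consider three classes of instances, each with a threshold $\alpha$.

| Class | Costs | Threshold $\alpha$ |
|---|---|---|
| General | arbitrary | $1/\Gamma\approx0.451$ |
| Common | $c_1=\dots=c_n$ | $1/2$ |
| $\rho$-power, for rational $\rho>1$ | each cost is $\kappa_ix^\rho$, or is linear with slope at least $\rho m/V_m$ | the root $\alpha_\rho\in(0,1)$ of $\alpha+\alpha^\rho=1$ |

The linear-cost creators in the last class are too expensive to produce under uniform recommendation. The default simulations of Yao et al. (2024a) lie in the $1.5$-power class, and $\alpha_{1.5}\approx0.570$. For quadratic costs, $\alpha_2=(\sqrt5-1)/2$.

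**Research question.** What fraction of OPT can a polynomial-time algorithm guarantee as $\delta$ and $1/m$ tend to zero?

## 4 Split Policies and Their Guarantee

Write $w_j^*=\max_iw_{ij}$ and $U^*=\sum_jw_j^*$, and let
$$H=\Big(n+\sum_i\frac{m}{c_i'(1)}\Big)\Big(m+\max_ic_i'(1)\Big).$$

> **Algorithm 1: Split policy with accuracy $\xi\in(0,1/3)$**
>
> 1. Estimate $V_1,\dots,V_m$ from below, each within a factor $1-\xi$.
> 2. Using these estimates, choose $k\in\{0,\dots,m\}$ to maximize $(1-k/m)U^*+\lambda V_k$.
> 3. Set $\beta_j=0$ for the $k$ users with the smallest $w_j^*$, and for all users with $w_j^*=0$.
> 4. Give every other user a value $\beta_j\ge\ln(H/\xi^2)/(\xi w_j^*)$.

Step 1 is a standard nested bisection. For a trial volume $Y$, let $\phi_i(Y)$ be the least $\phi\in[0,1]$ with $Yc_i'(\phi Y)\ge k(1-\phi)$. These shares are nonincreasing in $Y$ and sum to one at $Y=V_k$. The algorithm thus runs in polynomial time.

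**Theorem 1.** *For each class in Definition 1, with its threshold $\alpha$, Algorithm 1 returns a policy with*
$$W\ \ge\ (1-3\xi)(1-\delta)\frac m{m+1}\cdot\alpha\cdot\mathrm{OPT}.$$

The $k$ exploring users act as a uniform price: they offer every creator $k/V$ units of traffic per unit of content. An ideal policy could improve on this in two ways. It could pay each creator only her own marginal cost, and it could pay her with traffic from users who like her content. The constant $\Gamma$ is the largest combined gain from these two improvements. The proof is in Appendix A.2.

## 5 The Hardness of Beating Split Policies

Algorithm 1 reads nothing from the relevance matrix except each user's top score. Our main result is that the rest of the matrix cannot be used efficiently to improve the worst-case ratio.

**Theorem 2.** *Fix a class in Definition 1, with threshold $\alpha$, and fix $\gamma>0$. Unless P = NP, no polynomial-time algorithm returns a policy with $W\ge(\alpha+\gamma)\mathrm{OPT}$ on all instances of the class with $\delta\le\gamma$ and $m\ge1/\gamma$. Estimating OPT within this factor is also NP-hard.*

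This applies in particular to every polynomial-time implementation of gradient ascent on $\beta$. The construction also yields a statement that does not depend on the weight $\lambda$.

**Corollary 1.** *Fix $\gamma>0$. Consider common-cost instances in which every policy has $U\le m$ and $V\le m$, and some policy has both $U\ge(1-\gamma)m$ and $V\ge(1-\gamma)m$. Unless P = NP, no polynomial-time algorithm finds a policy with $U+V\ge(1+\gamma)m$ on all such instances.*

For example, suppose that 99% of the maximum satisfaction and 99% of the maximum volume are attainable together. It can still be intractable to obtain 51% of each.

The idea of the reduction is as follows. Each user likes $K$ teams of low-cost *producers*, and the smaller teams are slightly more relevant. As $\beta_j$ grows, the user's traffic passes from one team to the next. Choosing $\beta_j$ therefore amounts to choosing one of $K$ colors.

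We then add expensive *blockers*, each attached to a color and a set of users. A blocker enters when too many of its users take that color. It captures their traffic while adding almost no content.

If a given Label Cover instance is satisfiable, some coloring keeps the blockers out, and relevant traffic funds all the producers. If it is far from satisfiable, low-cost production receives almost no relevant traffic under any policy. It can then be funded only by irrelevant traffic, which acts as a uniform price, just as in a split policy. The proofs are in Appendices A.3 and A.4.

## 6 Conclusion

For large $C^4$ markets without a dominant creator, split policies attain the optimal polynomial-time ratio in three cost classes, assuming P ≠ NP. A better guarantee needs further structure in the costs or the relevance matrix.

Our lower bounds are worst-case statements, so they do not contradict the good empirical performance of gradient methods. We have not determined the threshold when a creator is dominant, where Theorem 1 weakens. Nor have we determined it for pure power costs with one fixed exponent, since our hard instances for that class contain linear-cost creators. Relevance matrices of small rank are another natural case to study.

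## Appendix A. Omitted Proofs

### A.1 Properties of the PNE

Yao et al. (2024a) work with interior equilibria, whereas some of our creators produce nothing. Their Theorem 1 covers this case too, for the following reasons.

A nonzero solution of (1) has at least two active creators, because $c_i'(x)>0$ for $x>0$. It is therefore a PNE, by concavity.

For existence, add $\zeta>0$ to every $Z_j$. The resulting concave game has a PNE (Rosen, 1965), with outputs bounded uniformly in $\zeta$. Total output stays away from zero as $\zeta\to0$, since otherwise a creator with $P_{i1}\le1/2$ would have unbounded marginal revenue. A limit point solves (1).

For uniqueness, the quadratic form in their Appendix A.1 is positive definite whenever two creators are active. Hence the game is strictly monotone along the segment between any two solutions, and these must coincide.

Define the *reach* of creator $i$ as $y_i=\sum_je^{\beta_jw_{ij}}/Z_j$.

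**Lemma 1.** *At the PNE of any policy:*

1. $\sum_ix_ic_i'(x_i)\le m$.
2. *If $x_i>0$, then $c_i'(x_i)\le y_i$.*
3. *If $q$ creators have the same cost and the same relevance scores, then they have the same output, and each satisfies $c_i'(x_i)\ge(1-1/q)y_i$.*

*Proof.* By (1), $x_ic_i'(x_i)=\sum_jP_{ij}(1-P_{ij})$, which gives part 1. Part 2 is immediate from (1). With the $Z_j$ held fixed, the left side of (1) strictly decreases in $x_i$, and the right side is nondecreasing. So identical creators have equal outputs. Then $P_{ij}\le1/q$, and (1) gives part 3. ∎

### A.2 Proof of Theorem 1

Let
$$A=\max_{0\le k\le m}\big[(1-k/m)U^*+\lambda V_k\big],\qquad B=\frac{1+1/m}{1-\delta}A.$$
We show that the algorithm obtains $W\ge(1-\xi)^3A$, and that $\mathrm{OPT}\le B/\alpha$. Together these prove the theorem.

**The volume of a split policy.** Suppose $k\ge1$ users have $\beta_j=0$. We claim that $V\ge V_k$. Let $\bar x$ be the PNE defining $V_k$, and suppose $V<V_k$. Among the creators with $\bar x_i>0$, choose one minimizing $x_i/\bar x_i$. Then $x_i/\bar x_i\le V/V_k<1$, so (1) gives
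$$c_i'(x_i)\ge\frac kV\Big(1-\frac{x_i}V\Big)>\frac k{V_k}\Big(1-\frac{\bar x_i}{V_k}\Big)=c_i'(\bar x_i).$$
This contradicts convexity.

**The satisfaction of a split policy.** By Lemma 1, a creator with $x_i\ge1$ has $x_i\le m/c_i'(1)$ and $c_i'(x_i)\le m$. Hence $Vc_i'(x_i)\le H$ for all $i$.

Take a user $j$ from Step 4 and a creator $i$ with $w_{ij}=w_j^*$. Let $\phi$ be the share of $j$'s traffic with relevance below $(1-\xi)w_j^*$. Then $1-P_{ij}\ge\phi$ and $\phi\le Ve^{\beta_j(1-\xi)w_j^*}/Z_j$. By (1),
$$H\ge Vc_i'(x_i)\ge\phi^2e^{\beta_j\xi w_j^*}\ge\phi^2H/\xi^2.$$
So $\phi\le\xi$, and $j$ has satisfaction at least $(1-\xi)^2w_j^*$. The top scores of these users sum to at least $(1-k/m)U^*$. Allowing for the error in Step 1, we get $W\ge(1-\xi)^3A$.

**A bound on the supply curve.** Let $S_i(p)=\sup\{x\ge0:c_i'(x)\le p\}$, with $\sup\emptyset=0$, and let $S=\sum_iS_i$. Put $p_0=(1-\delta)m/V_m$. By (1), $c_i'(x_i^0)\ge p_0$ for all $i$.

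Fix $0<p<p_0$. Then $S_i(p)\le x_i^0\le\delta V_m$, and $k=\lceil pS(p)\rceil$ is at most $m$. We claim that
$$V_k\ge S(p)-\delta V_m.\tag{2}$$
We may assume $V_k<S(p)$, so $k\ge1$. Let $\bar x$ be the PNE defining $V_k$. Among the creators with $S_i(p)>0$, choose one minimizing $\bar x_i/S_i(p)$. Then $\bar x_i<S_i(p)$ and $\bar x_i/V_k\le S_i(p)/S(p)$. Therefore
$$p\ge c_i'(\bar x_i)\ge\frac k{V_k}\Big(1-\frac{S_i(p)}{S(p)}\Big)\ge p\,\frac{S(p)-S_i(p)}{V_k},$$
which proves (2).

Since $U^*\le A$ and $\lambda V_m\le A$, inequality (2) and the definition of $A$ give
$$\Big(1-\frac{pS(p)}m\Big)U^*+\lambda S(p)\le\Big(1+\delta+\frac1m\Big)A\le B.$$
Set $u=U^*/B\in[0,1)$ and $\bar p=\lambda m/B\le p_0$. Substituting $p=t\bar p$ yields
$$\lambda S(t\bar p)\le BF_u(t)\qquad(0<t<1).\tag{3}$$

**General costs.** Take any policy, and put $t_i=c_i'(x_i)/\bar p$. Lemma 1 gives $\lambda\sum_ix_it_i\le B$, so
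$$W\le uB+B+\lambda\sum_ix_i(1-t_i)_+.\tag{4}$$
We have $x_i\le S_i(t\bar p)$ whenever $t\ge t_i$. Thus $x_i(1-t_i)_+\le\int_0^1S_i(t\bar p)\,dt$. Now (3) and (4) give $W\le\Gamma B$.

**A common cost.** Here $S_i=S/n$. If $x_i>0$ and $t_i<1$, then (3) gives
$$\lambda x_i(1-t_i)\le\frac BnF_u(t_i)(1-t_i)\le\frac Bn(1-u).$$
So (4) gives $W\le2B$.

**Power costs.** The linear-cost creators have $x_i^0=0$, since their slope exceeds their reach $m/V_m$. The profile $(k/m)^{1/\rho}x^0$ satisfies (1) in the game defining $V_k$. Hence $V_k=(k/m)^{1/\rho}V_m$. Taking $k=\lceil\alpha_\rho^\rho m\rceil$ gives
$$(1+1/m)A\ge\alpha_\rho(U^*+\lambda V_m).$$
Under any policy, every creator satisfies
$$x_i\le\Big(1-\frac1\rho\Big)x_i^0+\frac{x_ic_i'(x_i)}{\rho p_0}.$$
For power costs this follows from Young's inequality and $c_i'(x_i^0)\ge p_0$. For linear costs it holds because the slope is at least $\rho p_0$. Summing and using Lemma 1 gives $V\le V_m/(1-\delta)$. Therefore $W\le B/\alpha_\rho$. ∎

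### A.3 The Reduction

A Label Cover instance is a simple left-regular bipartite graph with left side $\mathcal V$. Each edge $v\omega$ carries a map $\pi_{v\omega}$ from $\mathbb Z_K$ to a right alphabet. A labeling $\sigma$ satisfies the edge if $\pi_{v\omega}(\sigma(v))=\sigma(\omega)$.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> For every $\eta>0$ there is a constant $K$ for which it is NP-hard to distinguish YES instances, where some labeling satisfies all edges, from NO instances, where no labeling satisfies more than an $\eta$ fraction.

The *conflict graph* $G$ has vertex set $\mathcal V\times\mathbb Z_K$. Distinct vertices $(v,\ell)$ and $(v',\ell')$ are adjacent if $v=v'$, or if $\pi_{v\omega}(\ell)\ne\pi_{v'\omega}(\ell')$ for some common neighbor $\omega$.

**Lemma 2.** *If $\sigma$ satisfies all edges, then $\{(v,\sigma(v)):v\in\mathcal V\}$ is independent in $G$. In a NO instance, every vertex set $Y$ with no $h$-clique has $|Y|\le\eta h^2|\mathcal V|$.*

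*Proof.* The first claim is immediate. For the second, each $v$ has fewer than $h$ labels in $Y$, so at least $|Y|/h$ left vertices appear in $Y$. Give each of them one of its labels from $Y$. Every right vertex then sees fewer than $h$ distinct projected labels. Giving it the most frequent one satisfies at least a $|Y|/(h^2|\mathcal V|)$ fraction of all edges. ∎

Fix $\varepsilon$ such that $1/\varepsilon\ge10$ is an integer. A *supply profile* consists of a rational $\bar z>1$ and the following data:

- Finitely many types $a\ge1$, with rationals $p_a\in(0,1]$ and $s_a>0$ such that $\sum_ap_as_a=1$.
- For each type, a function $\psi_a$ with $\psi_a(1)=p_a$ and $\psi_a(\bar z)\ge1/\varepsilon$.
- A function $\psi_0$ with $\psi_0(z)=1/\varepsilon$ for all $z\ge\bar z$.

All these functions are continuous and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$. Write
$$s=\sum_as_a,\qquad\bar S(p)=\sum_as_a\sup\{z\ge0:\psi_a(z)\le p\}.$$
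Call a policy *split-like* if there are $\tau,\nu\ge0$ with
$$\nu\le\bar S(\tau+\varepsilon),\qquad U/m+\tau\nu\le1+\varepsilon,\qquad V/m\le\nu+3\varepsilon.\tag{5}$$

**Proposition 1.** *Fix $\varepsilon$ and a supply profile. For a suitable constant $\eta$, there is a polynomial-time map from Label Cover instances to $C^4$ instances with $\delta\le\varepsilon$ and $m\ge1/\varepsilon$. Every marginal cost has the form $\psi_a(qx)$ with $a\ge0$, for one integer $q$. There is also a test on policies, running in polynomial time on rational policies, such that:*

1. *In a YES instance, some policy has $U\ge(1-3\varepsilon)m$ and $V\ge(1-2\varepsilon)sm$.*
2. *In a NO instance, the test rejects every policy.*
3. *In any instance, every rejected policy is split-like.*

The test lets us use an algorithm's output without computing the equilibrium it induces.

*Proof.* **Constants.** Let $p_*=\min_ap_a$, and set
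$$\theta=\frac{\varepsilon^2}{24\bar z},\qquad h=\Big\lceil\frac4{\varepsilon\theta p_*}\Big\rceil,\qquad\eta=\frac\theta{h^2}.$$
Let $K$ be the alphabet size for this $\eta$. For *levels* $k\in[K]$, set
$$N=\max\{2h,\,6K^2/\varepsilon\},\qquad d_k=N^{2(K-k)},\qquad R=d_1\lceil K/\theta\rceil.$$

**Users.** The market consists of a constant number of components, of which a fraction $p_as_a$ have type $a$. Each component has its own users
$$(v,\ell,t)\in\mathcal V\times\mathbb Z_K\times[R].$$
We take enough components that $m\ge\max\{2^{1/\varepsilon},\,9K/(\varepsilon p_*)\}$.

At level $k$, user $(v,\ell,t)$ *represents* the vertex $(v,\ell+k)$ of $G$. In each component, every vertex has $R$ representatives at each level.

**Creators.** Put $\mu=\lceil\log_2m\rceil$ and $w_k=1-3^{-k}/\mu$, so that $w_k\ge1-\varepsilon$. Creators come in teams of identical members. A level-$k$ team has relevance $w_k$ for the users in its *audience*, and relevance zero for all other users. A component of type $a$ has the following teams at each level $k$.

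- **Producers.** Partition $[R]$ into intervals of length $d_k$. For each $v\in\mathcal V$ and each interval $J$, there is a team with audience $\{v\}\times\mathbb Z_K\times J$. It has $qd_k/p_a$ members, each with marginal cost $\psi_a(qx)$.
- **Blockers.** Take any $h$-clique of $G$, and choose any $d_k$ level-$k$ representatives of each of its vertices. For each such choice there is a team whose audience is these $hd_k$ users. It has $1/\varepsilon$ members, each with marginal cost $\psi_0(qx)$.

A component has at most $K(K|\mathcal V|)^h2^{Rh}$ blocker teams. So the total number $n_0$ of blockers is polynomial and does not depend on $q$. Choose a polynomially bounded integer $q\ge6\bar z(n_0+1)/\varepsilon$ that makes every $q/p_a$ an integer. Every team has at least $1/\varepsilon$ members, so Lemma 1 gives $\delta\le\varepsilon$.

**How a temperature selects a level.** Let
$$f_k(b)=d_ke^{bw_k},\qquad b_k=\tfrac12\,3^{k+1}\mu\ln N.$$
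Then $\log_N\big(f_{k+1}(b)/f_k(b)\big)=b/b_k-2$. These exponents are nonincreasing in $k$, and at most one lies in $(-1,1)$. So the sequence $f_1(b),\dots,f_K(b)$ splits into a part that grows by factors of at least $N$ and a part that shrinks by such factors. Consequently
$$\sum_kf_k(b)\le4\max_kf_k(b)\qquad\text{for all }b\ge0.\tag{6}$$
At $b=b_k$, the exponents with index below $k$ are at least $1$, and the rest are at most $-1$. Also $b_kw_k\ge3\ln m$. Hence
$$f_l(b_k)\le f_k(b_k)/N\quad(l\ne k),\qquad f_k(b_k)\ge m^3.\tag{7}$$

**Notation at equilibrium.** Inside a component of type $a$, write $p=p_a$. Let $z_g/q$ be the output of each member of producer team $g$. If $g$ has level $k$, its total output is $X_g=z_gd_k/p$. The values $d_k$ of a component's producer teams sum to its number of users. Therefore
$$\sum_{g\text{ of type }a}d_k/p_a=s_am.\tag{8}$$
Define
$$L_{jk}=\frac{f_k(\beta_j)}{pZ_j},\qquad\tau=\sum_{j=1}^m\frac1{Z_j}.$$
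User $j$ is in the audience of exactly one producer team $g$ at each level $k$, and sends it traffic $z_gL_{jk}\le1$. The members of any level-$k$ team $g$, with audience $\mathcal A_g$, have reach $y_g$ satisfying
$$r_g\le y_g\le r_g+\tau,\qquad\text{where}\quad r_g=\sum_{j\in\mathcal A_g}\frac{e^{\beta_jw_k}}{Z_j}=\frac p{d_k}\sum_{j\in\mathcal A_g}L_{jk}.\tag{9}$$

**Proof of part 1.** Let $\sigma$ satisfy all edges. For $j=(v,\ell,t)$, let $k(j)\in[K]$ solve $\ell+k(j)\equiv\sigma(v)\pmod K$, and set $\beta_j=b_{k(j)}$. Call $j$'s producer team at level $k(j)$ its *home*. Each level-$k$ producer team is the home of exactly $d_k$ users.

We first analyze a modified game, in which $qm(qx-\bar z)_+$ is added to each blocker's marginal cost. By Lemma 1(1), each blocker then produces at most $2\bar z/q$. Together the blockers produce at most $\varepsilon/3$.

*Step 1: $\tau$ is small.* For a level-$k$ producer team $g$, let $\bar L_g$ be the average of $L_{jk}$ over its home users. If $z_g\ge1$, then $\bar L_g\le1$. If $z_g<1$, then Lemma 1(3) and (9) give
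$$p\ge\psi_a(z_g)\ge(1-1/q)\,p\bar L_g.$$
In both cases,
$$\bar L_g\le q/(q-1)\le2.\tag{10}$$
By (7), $1/Z_j\le L_{j,k(j)}/m^3$. Summing over users gives $\tau\le2/m^2\le p_*/2$.

*Step 2: no producer team is very large.* If $z_g\ge1$, then Lemma 1(2) and (9) give
$$p\le\psi_a(z_g)\le r_g+\tau\le Kp/z_g+p/2.$$
So $z_g\le2K$ for every producer team. By (8), $V\le2Ksm+1\le3Km/p_*$.

*Step 3: users are served by their homes.* Let $j$ have home $g$ at level $k$. The home team contributes $z_g$ to $1/L_{jk}=pZ_j/f_k(b_k)$. By (7), the other creators contribute at most:

- $2K^2/N\le\varepsilon/3$ from $j$'s other producer teams;
- $\varepsilon/3$ from the blockers, since $e^{b_kw_l}\le f_k(b_k)$ for every $l$;
- $V/m^3\le\varepsilon/3$ from the producers with relevance zero.

Hence $z_g\le1/L_{jk}\le z_g+\varepsilon$. With (10), this gives $z_g\ge1-1/q-\varepsilon\ge1-2\varepsilon$. It follows that
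$$z_gL_{jk}\ge1-2\varepsilon,\qquad L_{jk}\le2,\qquad L_{jl}\le2/N\quad(l\ne k).$$
The first inequality gives $U\ge(1-3\varepsilon)m$. The lower bound on $z_g$ and (8) give $V\ge(1-2\varepsilon)sm$.

*Step 4: the modification has no effect.* Consider a level-$k$ blocker team. A user in its audience has $k(j)=k$ only if that user represents, at level $k$, a vertex of the form $(v,\sigma(v))$. A clique contains at most one such vertex, so there are at most $d_k$ such users. By (9), the team's reach is at most
$$\tau+\frac p{d_k}\Big(2d_k+\frac{2hd_k}N\Big)\le4<\frac1\varepsilon.$$
By Lemma 1(2), its members have $qx<\bar z$. There the modified and original marginal costs agree. The profile thus satisfies (1) in the original game and is its PNE.

**The test.** Given any policy, assign each user a level $k(j)$ with
$$f_{k(j)}(\beta_j)\ge\tfrac12\max_kf_k(\beta_j).$$
For rational $\beta_j$ this takes polynomial time, by comparing logarithms to constant accuracy. Then maximize $\sum_j\chi_j$ over $\chi\in[0,1]^m$ subject to
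$$\sum_{j\in\mathcal A_g:\ k(j)=k}\chi_j\le\tfrac12\theta hd_k\quad\text{for every }k\text{ and every level-}k\text{ blocker team }g.\tag{11}$$
Reject the policy if this linear program has value at most $3\theta m$.

**Proof of part 2.** Take a feasible $\chi$, and call user $j$ *heavy* if $\chi_j\ge\theta$. Fix a component and a level $k$. Let $Y$ be the set of vertices with at least $d_k$ level-$k$ representatives that are heavy and have $k(j)=k$.

An $h$-clique in $Y$ would violate (11). So Lemma 2 gives $|Y|\le\theta|\mathcal V|$. The number of heavy users with $k(j)=k$ in this component is therefore at most
$$\theta|\mathcal V|R+K|\mathcal V|d_k\le2\theta|\mathcal V|R.$$
Summing over levels and components, there are at most $2\theta m$ heavy users. Thus $\sum_j\chi_j\le3\theta m$.

**Proof of part 3.** A blocker's marginal cost is at most $1/\varepsilon$, so its reach is at most $2/\varepsilon$ by Lemma 1(3). By (9), every level-$k$ blocker team satisfies
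$$\sum_{j\in\mathcal A_g}L_{jk}\le\frac{2d_k}{\varepsilon p}\le\tfrac12\theta hd_k.$$
So $\chi_j=\min\{1,L_{j,k(j)}\}$ is feasible in (11).

Call a producer team *cheap* if $z_g\le\bar z$. Let $\Phi=\sum_{g\text{ cheap}}X_gr_g$ be the traffic that cheap teams receive from their own audiences. By (6), user $j$ contributes at most $\min\{1,\bar z\sum_kL_{jk}\}\le8\bar z\chi_j$. For a rejected policy, this gives
$$\Phi\le24\bar z\theta m=\varepsilon^2m.$$

Three groups of creators each produce at most $\varepsilon m$:

- Creators with $qx>\bar z$, by Lemma 1(1), since their marginal cost is at least $1/\varepsilon$.
- The other blockers, since $n_0\bar z/q\le\varepsilon$.
- Cheap teams with $r_g\ge\varepsilon$, since their output is at most $\Phi/\varepsilon$.

What remains are the cheap teams with $r_g<\varepsilon$. Let $\nu m$ be their total output, so that $V/m\le\nu+3\varepsilon$.

Each active one has $\psi_a(z_g)\le\tau+\varepsilon$, by Lemma 1(2) and (9). With (8), this gives $\nu\le\bar S(\tau+\varepsilon)$.

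Finally, each of these teams receives traffic at least $X_g(\tau-r_g)$ from outside its audience. So at least $\tau\nu m-\Phi$ units of traffic have relevance zero, and $U/m+\tau\nu\le1+\varepsilon^2$. This proves (5). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

For each class we choose a supply profile, a weight $\lambda$, and constants $W_0,W_1$ with three properties:

- Split-like policies have $W\le W_0m$.
- YES instances have $\mathrm{OPT}\ge W_1m$.
- $W_0/W_1<\alpha+\gamma$ for sufficiently small $\varepsilon\le\gamma$.

These suffice. By Proposition 1, NO instances have $\mathrm{OPT}\le W_0m$, so estimating OPT is NP-hard. On a YES instance, an $(\alpha+\gamma)$-approximate policy is not split-like, so the test accepts it. On a NO instance, the test rejects every policy. Running an approximation algorithm and then the test would therefore decide Label Cover.

We will use one consequence of (5):
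$$\text{if }\nu=0\text{ or }\tau+\varepsilon\ge1,\quad\text{then}\quad U/m+\nu\le\frac{1+\varepsilon}{1-\varepsilon}.\tag{12}$$

**A common cost.** Take one type, with $p_1=s_1=1$, and set $\bar z=2$ and $\lambda=1$. Let $\psi_0=\psi_1$ equal $1$ on $[0,1]$, rise linearly to $1/\varepsilon$ at $2$, and stay constant afterwards. All creators then have the same cost.

Since $\bar S(p)=0$ for $p<1$, (12) applies to every split-like policy. So $W_0=1+O(\varepsilon)$ and $W_1=2-5\varepsilon$, and the ratio tends to $1/2$.

All marginal costs here are at least $1$, so every policy has $V\le m$ by Lemma 1, as well as $U\le m$. For small $\varepsilon$, YES instances satisfy the hypothesis of Corollary 1, and a policy with $U+V\ge(1+\gamma)m$ is not split-like. The same test therefore proves Corollary 1.

**General costs.** Fix a rational $u\in(0,1)$. Set $\lambda=1/u$, $T=1/\varepsilon$, $\bar z=1+\varepsilon$ and $\psi_0\equiv1/\varepsilon$. For $a\in[T]$, let $p_a=a\varepsilon$. Let $\psi_a$ equal $p_a$ on $[0,1]$, rise linearly to $1/\varepsilon$ at $\bar z$, and stay constant afterwards. Define the weights by
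$$s_1+\dots+s_a=F_u(p_a)\quad(a<T),\qquad s_T=1-\sum_{a<T}p_as_a.$$
They are positive, because $F_u$ is positive, strictly increasing and below $1$ on $[0,1)$. Also $\sum_ap_as_a=1$. Summation by parts gives
$$s=1+\sum_a(1-p_a)s_a=1+\varepsilon\sum_{a<T}F_u(a\varepsilon)\ge1+\int_0^1F_u(t)\,dt-\varepsilon.$$
Since $uW=uU+V$, we may take $uW_1=1+u+\int_0^1F_u-O(\varepsilon)$.

Now take a split-like policy, and put $p=\tau+\varepsilon$. If $p\ge1$, then (12) gives $uU/m+\nu\le1+O(\varepsilon)$. If $p<1$, then $\nu\le\bar S(p)\le(1+\varepsilon)F_u(p)\le2$, and (5) gives
$$uU/m+\nu\le u(1+\varepsilon)+\nu(1-up)+u\varepsilon\nu\le1+3\varepsilon.$$
So we may take $uW_0=1+O(\varepsilon)$. Choosing $u$ near the maximizer in Definition 1, and then $\varepsilon$ small, brings $W_0/W_1$ arbitrarily close to $1/\Gamma$.

**Power costs.** Take one type, with $p_1=s_1=1$ and $\psi_1(z)=z^{\rho-1}$. Let $\bar z=\lceil\varepsilon^{-1/(\rho-1)}\rceil$ and $\psi_0\equiv1/\varepsilon$, where $1/\varepsilon\ge2\rho$. Taking $q$ to be a suitable perfect power makes the cost coefficients rational.

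We first check that the instance lies in the class. Under $\beta=0$, condition (1) holds when the blockers produce nothing and each of the $qm$ producers outputs $z/q$, where $z^\rho=1-1/(qm)$. Thus $V_m=zm\ge m/2$, and the blockers' slope is at least $\rho m/V_m$.

A split-like policy has $\nu^{\rho-1}\le\tau+\varepsilon$. Hence
$$U/m+\nu^\rho\le1+\varepsilon+\varepsilon\nu,$$
which also forces $\nu\le2$. Let $\lambda^*=\rho\alpha_\rho^{\rho-1}$, and choose a positive rational $\lambda$ within $\varepsilon$ of it. The concave function $1-\nu^\rho+\lambda^*\nu$ is maximized at $\nu=\alpha_\rho$, where it equals $\alpha_\rho(1+\lambda^*)$. We may therefore take
$$W_0=\alpha_\rho(1+\lambda^*)+O(\varepsilon),\qquad W_1=1+\lambda^*-O(\varepsilon).$$
The ratio tends to $\alpha_\rho$, which completes the proof. ∎
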